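# CYCLING THRESHOLDS OF THE POWER PENALTY COLUMN GENERATION SCHEME FOR TRAFFIC ASSIGNMENT WITH AFFINE ASYMMETRIC COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Huang solve the asymmetric traffic assignment problem by generating shortest routes, solving a power penalty equation on the current routes, and dropping the unused ones. We ask how much asymmetry this scheme tolerates when the link costs are affine and strongly monotone and the penalty parameter is large. Asymmetry is measured by the half-angle of the numerical range of the cost matrix. We prove that the infimum of the angles at which a cycle of period $N\ge3$ occurs is exactly $\pi/N$. On networks with at most $n\ge10$ routes, the threshold angle for guaranteed termination lies between $\pi2^{-n}$ and $\pi2^{-\lfloor(n-2)/4\rfloor}$. The threshold remains exponentially small when unused routes are kept for any fixed number of iterations. The examples are parallel networks with dense cost matrices, and they cycle from the prescribed initialization for all sufficiently small stopping tolerances. We also prove termination on parallel networks when the asymmetry is small relative to the condition number and the number of routes.

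*2020 Mathematics Subject Classification.* Primary: 90C33, 90B20; Secondary: 90C49.

*Key words and phrases.* Variational inequality, traffic assignment problem, power penalty method, column dropping, cycling.

## 1. Introduction

When the cost of a link depends on the flows of other links, a user equilibrium solves a variational inequality (VI) that need not come from an optimization problem [8]. Routes are usually too numerous to list. Route-based algorithms therefore keep a working set, which is enlarged by shortest route calculations and reduced by dropping routes without flow.

Chen and Huang [5] combine this approach with the power penalty method [13, 20]. They estimate the error of the penalty equation on a fixed set of routes, and they report rapid convergence of the whole scheme on a test network. The outer iteration, which drops all unused routes at every step, is not analysed there.

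For symmetric costs, a potential decreases and such dropping is safe. This is the basis of simplicial decomposition [11, 16]. For asymmetric costs, the danger of dropping has long been recognized, and Lawphongpanich and Hearn [17] control it by a gap function. A cost of rock–paper–scissors type shows that some restriction is needed (Remark 1). Such a cost is far from symmetric, however, and several classical methods tolerate a fixed amount of asymmetry in every dimension [6, 9, 18]. It is natural to ask whether the scheme of [5] does so too.

In this work we answer the question for affine, strongly monotone link costs and large penalty parameters. Let $\theta$ be the half-angle of the numerical range of the cost matrix. We show that a cycle of period $N\ge3$ requires $\theta\ge\pi/N$, and that this bound is sharp. Since $n$ routes give fewer than $2^n$ working sets, the scheme stops if $\theta\le\pi2^{-n}$. Our main result is that this guarantee has the correct exponential form: for $s\ge2$, a parallel network with $4s+2$ routes can cycle with $\theta$ arbitrarily close to $\pi2^{-s}$, provided the stopping tolerance is small enough. Delaying the removal of unused routes by a fixed number of iterations leaves the threshold exponentially small. To the best of our knowledge, neither threshold has been studied before. By contrast, Hough [12] and Harks [10] recently proved convergence and rates for Frank–Wolfe iterations with vanishing steps, with no smallness assumption on the asymmetry.

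Two ingredients come from earlier work. The bound $\theta\ge\pi/N$ rests on Asplund's characterization of $N$-cyclically monotone matrices [1]; see also [19]. The exponential example starts from the folding description of a regular polygon due to Ben-Tal and Nemirovski [3], in the reflection form of [15]. Lifted polygons have been used to produce long runs of simplex and active-set methods [2, 14], and Wolfe's method also has exponentially long runs [7]. Those runs improve an objective and cannot close up. Here the run must close up, although monotonicity creates improving directions that leave the boundary of the polygon. We truncate the lifted polygon so that the shortest route rule never selects them, and we then realize the resulting cycle as a traffic problem.

Section 2 states the scheme and proves the termination results. Section 3 converts pivot cycles on polyhedra into traffic problems. Section 4 constructs the cycles and derives the thresholds, and Section 5 concludes.

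## 2. The column generation scheme

### 2.1. The model and the algorithm

Let $\mathcal P_w$ be the set of routes of the origin-destination (O-D) pair $w$, and let $d_w>0$ be its demand. Let $\mathcal P$ be the set of all routes and $n=|\mathcal P|$. Denote the O-D pair-route and link-route incidence matrices by $\Omega$ and $\Delta$. A route flow $h$ has link flow $f=\Delta h$ and route costs $C(h)=\Delta^Tc(f)$.

Throughout the paper,
$$c(f)=Gf+g,\qquad G=S+K,\qquad S=S^T\succ0,\qquad K=-K^T,$$
and route costs are positive on $\{h\ge0:\Omega h=d\}$. A *parallel network* has one O-D pair and $\Delta=I$. A *working set* is a set $P\subseteq\mathcal P$ that meets every $\mathcal P_w$. We put
$$X_P=\{h:\Omega h=d,\ h_p=0\text{ for }p\notin P\}.$$

**Problem 1.** Find $\hat h\in X_P$ with $\hat h\ge0$ such that $(h-\hat h)^TC(\hat h)\ge0$ for all $h\in X_P$ with $h\ge0$.

A solution exists, and its link flow $f(P)$ is unique because $S\succ0$. Let $u_w(P)$ and $\bar u_w(P)$ be the least costs at $f(P)$ among the routes of $P\cap\mathcal P_w$ and of $\mathcal P_w$, respectively. Define
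$$E(P)=\max_w\big(1-\bar u_w(P)/u_w(P)\big).$$

**Problem 2.** Given $\lambda>0$ and $k>0$, find $h\in X_P$ and $u$ such that
$$C_p(h)-u_w-\lambda[h_p]_-^{1/k}=0\qquad\text{for all } w \text{ and } p\in P\cap\mathcal P_w, \tag{1}$$
where $[v]_-=\max\{-v,0\}$.

The scheme has a tolerance $\varepsilon>0$ and an integer *delay* $\ell\ge0$.

**Step 1. Initialization.** Let $P_1$ consist of one shortest route for each O-D pair under $c(0)$. Set $m=1$.

**Step 2. Equilibrium problem.** Let $h^m$ solve Problem 2 on $P_m$. Put $T_m=\{p:h^m_p>0\}$.

**Step 3. Convergence test.** Stop if $E(h^m)\le\varepsilon$, where
$$E(h)=\max_w\sum_{p\in\mathcal P_w,\ h_p>0}\frac{h_p}{d_w}\cdot\frac{C_p(h)-\min_{r\in\mathcal P_w}C_r(h)}{C_p(h)}.$$

**Step 4. Column generation and dropping.** Let $P_{m+1}$ consist of $T_{m-\ell}\cup\dots\cup T_m$ and one shortest route at $h^m$ for each O-D pair. Here $T_j=\emptyset$ for $j\le0$. Increase $m$ by one and go to Step 2.

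For $\ell=0$ this is the algorithm of [5, Section 4.1], with the penalty equation solved exactly and without smoothing.

**Definition 2.1.** The *asymmetry angle* of $G$ is
$$\theta(G)=\max\{|\arg z^*Gz|:z\ne0\text{ complex}\}\in[0,\pi/2).$$

Equivalently, $\tan\theta(G)=\|S^{-1/2}KS^{-1/2}\|_2$, a standard measure of asymmetry. For comparison, the method that repeatedly solves the symmetric problem with cost $Sf+Kf^m+g$ converges whenever $\theta(G)<\pi/4$; see [6, 18].

For any real square matrix $G$ and $0<\theta<\pi/2$, define the Hermitian matrix
$$Q_\theta(G)=\tfrac12\tan\theta\,(G+G^T)+\tfrac{\mathrm i}2(G-G^T).$$
Evaluating its form at $z$ and $\bar z$ shows that $Q_\theta(G)\succ0$ if and only if $G+G^T\succ0$ and $\theta(G)<\theta$.

**Remark 1.** Take three parallel routes, unit demand and $c_i(f)=1+f_i+f_{i+1}$, with indices modulo 3. Then $\theta(G)=\pi/3$. If route $i$ carries all the flow, routes $i-1$ and $i$ cost 2, while route $i+1$ costs 1. This flow solves (1) on $\{i-1,i\}$ for all $\lambda$ and $k$. Hence the scheme with $\ell=0$ rotates through the three routes with $E=1/2$.

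### 2.2. Convergence analysis

We begin by comparing Problems 1 and 2. The estimate for $[h]_-$ below is essentially [5, Lemma 2.2].

**Lemma 2.2.** *Fix $k$ and $P$. Problem 2 has a solution for every $\lambda>0$. As $\lambda\to\infty$, we have $E(h)\to E(P)$ uniformly over its solutions. For sufficiently large $\lambda$, every solution has the following properties.*

*(a) The set $\{p:h_p>0\}$ contains the support of a solution of Problem 1.*

*(b) Every shortest route at $h$ is a shortest route at $f(P)$.*

*(c) If $p\in P\cap\mathcal P_w$ costs more than $u_w(P)$ at $f(P)$, then $h_p<0$.*

*Proof.* Restrict all vectors to $P$. Let $\hat h$ solve Problem 1 and put $\hat s=C(\hat h)-\Omega^Tu(P)$. Then $\hat s\ge0$ and $\hat s^T\hat h=0$. For $h\in X_P$, monotonicity gives
$$(h-\hat h)^T\big(C(h)-\lambda[h]_-^{1/k}\big)\ge\lambda\|[h]_-\|_{1+1/k}^{1+1/k}-\hat s^T[h]_-. \tag{2}$$
Moreover, $\|h\|_1=\sum_wd_w+2\|[h]_-\|_1$. The continuous map $C(h)-\lambda[h]_-^{1/k}$ is therefore coercive on $X_P$, so its VI has a solution [8]. Since $X_P$ is affine, this VI is (1).

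At a solution, the left side of (2) vanishes. Along any sequence of solutions with $\lambda\to\infty$, it follows that $[h]_-\to0$ and that $h$ is bounded. By (1), $u_w$ is the least cost in $P\cap\mathcal P_w$, and all routes with positive flow attain it. Hence every cluster point solves Problem 1. Consequently $\Delta h\to f(P)$, $u\to u(P)$ and $E(h)\to E(P)$.

The convergence of the costs gives (b) and, together with (1), gives (c). If (a) failed along such a sequence, the support of a cluster point would yield a contradiction. ∎

There are finitely many working sets, so one lower bound on $\lambda$ serves for all of them.

**Theorem 2.3.** *Given the network, the costs, $k$ and $\varepsilon$, there is $\lambda_0$ such that the following holds for all $\lambda\ge\lambda_0$ and $\ell\ge0$. If $N\ge1$, $P_{m+N}=P_m$, and the scheme has not stopped by the end of iteration $m+N$, then*
$$\theta(G)\ge\pi/N.$$
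*In particular, if $\theta(G)\le\pi2^{-n}$, the scheme stops within $2^n$ iterations.*

*Proof.* Choose $\lambda_0$ so that Lemma 2.2 applies to every $P$, and so that $E(h)\le\varepsilon$ whenever $E(P)=0$. Put $f_j=f(P_{m+j})$, so that $f_N=f_0$.

By (a), $f_j$ is the link flow of a nonnegative element of $X_{P_{m+j+1}}$. Hence $(f_{j+1}-f_j)^Tc(f_{j+1})\le0$. Summing, we obtain
$$\sum_{j=0}^{N-1}(f_{j+1}-f_j)^TGf_{j+1}\le0. \tag{3}$$
If $f_{j+1}=f_j$, then (b) gives $E(P_{m+j+1})=0$, and the scheme stops. Thus $f_{j+1}\ne f_j$ for every $j$.

It remains to apply the strict form of Asplund's inequality, whose proof we include. Write $f_j=\sum_{r=0}^{N-1}\hat f_r\omega^{rj}$ with $\omega=e^{2\pi\mathrm i/N}$. The left side of (3) equals
$$N\sum_{r=1}^{N-1}(1-\omega^r)\,\hat f_r^*G\hat f_r,$$
and $|\arg(1-\omega^r)|\le\pi/2-\pi/N$. If $\theta(G)<\pi/N$, every term with $\hat f_r\ne0$ has positive real part. There is such a term because the $f_j$ are not all equal. This contradicts (3).

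Finally, two of $P_1,\dots,P_{2^n}$ must coincide, at a distance $N<2^n$. This gives the last assertion. ∎

A bound on the condition number gives a different guarantee.

**Theorem 2.4.** *Suppose that the network is parallel and that*
$$\tan\theta(G)\le\frac1{2\sqrt{\kappa n}},$$
*where $\kappa$ is the spectral condition number of $S$. Then the scheme stops for all $\ell\ge0$ and $\lambda\ge\lambda_0$, with $\lambda_0$ as in Theorem 2.3.*

*Proof.* Otherwise a working set recurs, and (3) holds with $D_j=f_{j+1}-f_j\ne0$. Put $\theta=\theta(G)$, $f^*=f(\mathcal P)$, $e_j=f_j-f^*$ and $\|x\|_S^2=x^TSx$. Let $s_-$ and $s_+$ be the extreme eigenvalues of $S$. We claim that
$$\|e_j\|_S\le\frac{\sqrt{\kappa n/2}}{\cos\theta}\,\|D_j\|_S. \tag{4}$$

If $f_j$ and $f_{j+1}$ have disjoint supports, then $2d=\|D_j\|_1\le\sqrt{n/s_-}\,\|D_j\|_S$. Since $\|e_j\|_S\le\sqrt{2s_+}\,d$, the claim follows.

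Otherwise, let $p$ be a route used by both flows, and let $r$ be the generated route. By (b), $r$ is shortest at $f_j$. Put $\gamma=c_p(f_j)-c_r(f_j)$. All routes used by $f_j$ have the same cost, and $c(f^*)^Te_j\ge0$. Therefore
$$\|e_j\|_S^2\le c(f_j)^Te_j\le\gamma\sum_{i:(f_j)_i=0}f_i^*\le\frac\gamma2\|e_j\|_1\le\frac\gamma2\sqrt{n/s_-}\,\|e_j\|_S.$$
Since $c_r(f_{j+1})\ge c_p(f_{j+1})$ and $\|S^{-1/2}GS^{-1/2}\|_2=1/\cos\theta$, we also have
$$\gamma\le(GD_j)_r-(GD_j)_p\le\sqrt{2s_+}\,\|D_j\|_S/\cos\theta.$$
This proves (4).

The left side of (3) equals $\frac12\sum_j\|D_j\|_S^2+\sum_jD_j^TKe_j$. By (4), it is at least
$$\frac12\Big(1-\frac{\sqrt{2\kappa n}\tan\theta}{\cos\theta}\Big)\sum_j\|D_j\|_S^2.$$
This is positive, because $\sqrt{2\kappa n}\tan\theta\le1/\sqrt2$ and $\cos\theta\ge2/\sqrt5$. We have reached a contradiction. ∎

## 3. From pivot cycles to traffic networks

In this section we reduce the construction of cycles to a question about polyhedra.

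**Definition 3.1.** For given $k$ and $\ell$, the scheme *cycles with period $N$* on a problem if there is $\varepsilon_0>0$ with the following property. For all $\lambda\ge1$ and $\varepsilon<\varepsilon_0$, the run from Step 1 never stops, and its working sets are eventually periodic with least period $N$.

Let $\sigma_1,\dots,\sigma_\nu$ be affine functions on $\mathbb R^D$, and let $\Gamma(z)=Hz+\Gamma(0)$ be an affine field. We call $\sigma_i$ *active* at $v$ if $\sigma_i(v)=0$. A point $v$ with $\sigma(v)\ge0$ is a *simple vertex* if the gradients of the active functions form a basis of $\mathbb R^D$. Its *multipliers* are defined by
$$\Gamma(v)=\sum_i\mu_i(v)\nabla\sigma_i,\qquad\mu_i(v)=0\text{ for inactive }\sigma_i.$$

**Definition 3.2.** Distinct simple vertices $v_j$, indexed modulo $N$, form a *pivot cycle with delay $\ell$* if the following hold for every $j$.

(C1) Exactly one function $\sigma_{i_j}$ is active at $v_j$ and inactive at $v_{j+1}$. Its multiplier at $v_j$ is negative and strictly smaller than all the others.

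(C2) If $\sigma_i$ is active at $v_{j+1}$ and inactive at one of $v_{j-\ell},\dots,v_j$, then $\mu_i(v_{j+1})>0$.

For $0<\vartheta<\pi/2$, the cycle has *angle at most $\vartheta$* if $Q_\vartheta(H)\succeq0$.

We say that $\sigma_{i_j}$ is *released* at $v_j$. The definition does not depend on the affine coordinates, provided that $\Gamma$ is transformed as a gradient is.

**Theorem 3.3.** *Suppose that there is a pivot cycle of length $N$ with $\nu$ functions, delay $\ell$ and angle at most $\vartheta$. Let $\vartheta<\theta<\pi/2$ and $k>0$. Then the scheme with delay $\ell$ cycles with period $N$ on a parallel network with $\nu+2$ routes, for which $G$ and $g$ have positive entries and $\theta(G)<\theta$.*

*Proof.* Each $\sigma_i$ will be the flow of one route. One further route switches the costs after a start-up phase, and another absorbs the remaining demand.

*Part 1: the costs along the cycle.* Write $\sigma(z)=Lz+l$. The matrix $L$ has a left inverse $L^+$. Put $r=\nu-D$, choose $A\in\mathbb R^{r\times\nu}$ with $\ker A=\operatorname{range}L$, and put $b=Al$.

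Let $x^j=\sigma(v_j)$, and let $B_j$ be its support. Simplicity of $v_j$ implies that $|B_j|=r$ and that the column submatrix $A_{B_j}$ is nonsingular. We may assume that $B_0=\{1,\dots,r\}$ and $A_{B_0}=I$.

Define $F(x)=(L^+)^T\Gamma(L^+(x-l))$. Then $L^T(F(x^j)-\mu(v_j))=0$, so
$$F(x^j)-\mu(v_j)=A^Ty^j$$
for some $y^j$. For $t>0$, define $M$ and $q$ by
$$Mx+q=F(x)+x/t+tA^T(Ax-b).$$
The matrix $M=(L^+)^THL^++I/t+tA^TA$ is positive definite, and $\theta(M)\le\vartheta$.

Fix $B=B_j$, and let $x$ be the vector supported in $B$ with $(Mx+q)_B=0$. After division by $t$, this system converges to the nonsingular system $A_B^T(A_Bx_B-b)=0$ as $t\to\infty$. Hence $x\to x^j$. The vector $y=t(b-Ax)$ satisfies $A_B^Ty=(F(x)+x/t)_B$, so $y\to y^j$. We conclude that
$$x\to x^j,\qquad Mx+q\to\mu(v_j). \tag{5}$$

*Part 2: the start-up.* Put $q'_i=-t(r+1-i)$ for $i\le r$. For $0\le j\le r$, let $J_j=\{1,\dots,j\}$, and let $x$ be supported in $J_j$ with $(Mx+q')_{J_j}=0$. Since $M_{B_0B_0}=tI+O(1)$, we have
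$$x_i=r+1-i+O(1/t)\quad(i\le j),\qquad(Mx+q')_i=-t(r+1-i)+O(1)\quad(j<i\le r).$$

Fix $t$ so large that these $x_i$ are positive and the displayed costs are negative and strictly increasing in $i$. We also require that the vectors $x$ in (5) be positive on $B_j$, and that the corresponding vectors $Mx+q$ satisfy the strict inequalities in (C1) and (C2).

Next choose $q'_i$ for $i>r$ so large that $(Mx+q')_i>0$ at all $r+1$ start-up points. For $j<r$, the vector $Mx+q'$ then has a unique least entry, which is negative and has index $j+1$. For $j=r$, it is nonnegative.

*Part 3: the switch.* Add a variable $\xi$ with index $*$. Put $\chi=q-q'$ and $\zeta=\xi/\Lambda^2$, and define
$$W(x,\xi)=\begin{pmatrix}Mx+q'+\zeta\chi\\ \Lambda^{-2}\chi^Tx+\Lambda^{-1}(\zeta-1)\end{pmatrix}.$$
The matrix $\hat M$ of $W$ is congruent to
$$\begin{pmatrix}M&\chi\\ \chi^T&\Lambda\end{pmatrix}.$$
Since $Q_\theta(M)\succ0$, a Schur complement shows that $Q_\theta(\hat M)\succ0$ for large $\Lambda$.

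At the start-up points, with $\xi=0$, we have $W_*=-\Lambda^{-1}+O(\Lambda^{-2})$. For large $\Lambda$, this leaves the least entry unchanged when $j<r$, and it makes $W_*$ the unique least entry when $j=r$.

On the support $B_j\cup\{*\}$, the equation $W_*=0$ reads $\zeta=1-\chi^Tx/\Lambda$. As $\Lambda\to\infty$, the solution of $W_{B_j\cup\{*\}}=0$ therefore has $\zeta\to1$, and its other components and costs converge to those of Part 1. Fix $\Lambda$ so large that all the strict inequalities persist.

*Part 4: the network.* Add a route 0 with cost zero and flow $h_0=d-\mathbf 1^Tx-\xi$. Choose $d$ so large that $h_0>0$ at all the finitely many points above. For $h=(h_0,x,\xi)$, write $(0,W(x,\xi))=G_0h+g_0$. Set
$$g=(1,2,\dots,2)^T,\qquad G=G_0+d^{-1}(g_0-g)\mathbf 1^T+\rho\mathbf 1\mathbf 1^T.$$
When $\mathbf 1^Th=d$, we have $Gh+g=G_0h+g_0+\rho d\mathbf 1$, so cost differences are unchanged.

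The form $Q_\theta(G)$ is positive definite on the complex hyperplane $\mathbf 1^Tz=0$, because there it equals the form $Q_\theta(\hat M)$ of the last $\nu+1$ components. Another Schur complement gives $Q_\theta(G)\succ0$ for large $\rho$. We also take $\rho$ large enough to make all entries of $G$ positive.

*Part 5: the run.* Denote the sets
$$\{0\}\cup J_0,\ \dots,\ \{0\}\cup J_r,\ \ \{0,*\}\cup B_0,\ \ \{0,*\}\cup B_1,\ \dots$$
by $U_1,U_2,\dots$, and put $U_j=\emptyset$ for $j\le0$. For each $U_m$ we have constructed a feasible flow with support $U_m$ and three properties:

- The routes of $U_m$ have a common cost.
- The unique shortest route is the only element of $U_{m+1}\setminus U_m$.
- Every route outside $U_m$ that belongs to one of the preceding $\ell+1$ sets costs strictly more than the routes of $U_m$.

Hence this flow is the unique solution of Problem 1 on $U_{m-\ell-1}\cup\dots\cup U_m$, and $E>0$ for that working set.

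Step 1 selects $P_1=\{0\}=U_1$. For all $\lambda$ above some $\lambda_1$, Lemma 2.2 gives by induction
$$P_m=U_{m-\ell-1}\cup\dots\cup U_m,\qquad T_m=U_m,\qquad E(h^m)\ge\varepsilon_0>0.$$
The set $P_m$ determines $U_m$, and the $B_j$ are distinct. Thus the eventual least period is $N$.

Finally, divide $G$ and $g$ by $\lambda_1$. This preserves $\theta(G)$ and $E$, and in (1) it has the same effect as multiplying $\lambda$ by $\lambda_1$. The cycle now occurs for every $\lambda\ge1$. ∎

## 4. Cycling thresholds for the asymmetric traffic assignment problem

### 4.1. Cycles of a prescribed period

Let $N\ge3$ and $\pi/N<\vartheta<\pi/2$. Let $R$ be the rotation of the plane through $-\vartheta$, so that $\theta(R)=\vartheta$. The vertices $v_j=(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N)$ of the regular $N$-gon satisfy
$$\begin{aligned}(Rv_j)^T(v_{j+1}-v_j)&=-2\sin\tfrac\pi N\,\sin\big(\vartheta+\tfrac\pi N\big)<0,\\(Rv_j)^T(v_{j-1}-v_j)&=2\sin\tfrac\pi N\,\sin\big(\vartheta-\tfrac\pi N\big)>0.\end{aligned} \tag{6}$$

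**Theorem 4.1.** *Let $\ell=0$, $k>0$ and $N\ge3$. The infimum of $\theta(G)$ over the problems on which the scheme cycles with period $N$ is $\pi/N$. It is approached by parallel networks with $N+2$ routes and positive $G$ and $g$.*

*Proof.* The lower bound is Theorem 2.3. For the upper bound, let the $\sigma_i$ describe the sides of the $N$-gon, and let $\Gamma(z)=Rz$. Moving from $v_j$ to $v_{j+1}$ releases the function of the side $[v_{j-1},v_j]$. By (6), its multiplier at $v_j$ is negative. The newly active function, that of $[v_j,v_{j+1}]$, has a positive multiplier. The vertices therefore form a pivot cycle with delay 0. Apply Theorem 3.3 with $\vartheta<\theta$ both decreasing to $\pi/N$. ∎

### 4.2. Cycles with exponentially small asymmetry

The preceding examples need about $\pi/\theta$ routes. We now follow the same polygon with logarithmically many functions.

**Lemma 4.2.** *Let $s\ge2$ and $\pi2^{-s}<\vartheta<\pi/2$. There is a pivot cycle of length $3\cdot2^s$ with $4s$ functions, delay 0 and angle at most $\vartheta$. No function changes between active and inactive in two consecutive steps of this cycle.*

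*Proof.* *Part 1: folding.* Put $N=2^s$, $\alpha_i=\pi/2^{i-1}$ and $\mathbf n_i=(\sin\alpha_i,-\cos\alpha_i)$. For $(z,a)\in\mathbb R^2\times\mathbb R^s$, define the linear functions
$$z_0=z,\qquad z_i=z_{i-1}+a_i\mathbf n_i,\qquad b_i=a_i+2\mathbf n_i^Tz_{i-1}\qquad(1\le i\le s).$$
We work in the affine space
$$Z=\{(z,a):\mathbf e^Tz_s=\cos\tfrac\pi N\},\qquad\mathbf e=(\cos\tfrac\pi N,\sin\tfrac\pi N),$$
which has dimension $s+1$. Let $\Gamma$ be the field whose pairing with a direction $(\dot z,\dot a)$ is $(Rz)^T\dot z$. In any coordinates on $Z$, its matrix has the form $\Pi^TR\,\Pi$. Its angle is therefore at most $\vartheta$.

The condition $\min\{a_i,b_i\}=0$ says that $z_i=z_{i-1}$ when $\mathbf n_i^Tz_{i-1}\ge0$, and that $z_i$ is the reflection of $z_{i-1}$ in $\mathbf n_i^\perp$ otherwise. Impose it for every $i$. If $z$ has polar angle $\varphi$, induction shows that $z_i$ has polar angle $\operatorname{dist}(\varphi,2\alpha_i\mathbb Z)$.

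These reflections preserve the $N$-gon and fold its boundary onto $[v_0,v_1]$. Hence the boundary lifts to a closed curve in $Z$. Along it, $\mathbf n_i^Tz_{i-1}$ vanishes precisely when

- $\varphi\in\pi\mathbb Z$, if $i=1$;
- $\varphi$ is an odd multiple of $\alpha_i$, if $i\ge2$.

It changes sign at each zero. These sets of angles partition the multiples of $2\pi/N$.

Thus each side lifts to a segment, in whose interior exactly one of $a_i,b_i$ vanishes for each $i$. At a lifted corner, both vanish for exactly one index, which we call the *level* of the corner. One member of that pair vanishes on the incoming segment and the other on the outgoing segment. Consecutive corners have different levels, since exactly one of them has level $s$.

The $s+1$ functions vanishing at a lifted corner are affine coordinates on $Z$. To see this, take a direction $(\dot z,\dot a)$ of $Z$ that they annihilate. Then $\dot z_i=O_i\dot z$ for orthogonal matrices $O_i$, and the same matrices give $z_i=O_iv_j$ at the corner. The two equations at the level of the corner force $\dot z$ to be a multiple of $v_j$. Since $\mathbf e^TO_s\dot z=0$ and $\mathbf e^TO_sv_j\ne0$, we obtain $\dot z=0$ and then $\dot a=0$.

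*Part 2: truncation.* For small $\eta>0$, we use the $4s$ functions
$$a_i,\qquad b_i,\qquad\tilde a_i=\eta(a_i+\eta b_i-\eta^2),\qquad\tilde b_i=\eta(b_i+\eta a_i-\eta^2).$$

Fix a corner. At its level, let $x$ be the member of $\{a_i,b_i\}$ that vanishes on the incoming segment, and let $y$ be the other member. The corresponding new functions are
$$\tilde x=\eta(x+\eta y-\eta^2),\qquad\tilde y=\eta(y+\eta x-\eta^2).$$
Let $r_1,\dots,r_{s-1}$ be the vanishing members of the other pairs. At the corner, write
$$\Gamma=\gamma\nabla x+\gamma'\nabla y+\sum_i\gamma_i\nabla r_i.$$
Moving forward from the corner increases only $x$, and moving backward increases only $y$. By (6), $\gamma<0<\gamma'$.

Replace the corner by the three points of Table 1, at all of which $r_1=\dots=r_{s-1}=0$.

**Table 1.** The three vertices near a corner, with the leading terms of their multipliers as $\eta\to0$.

| Vertex | $(x,y)$ | Released function | Its multiplier | Newly active function | Its multiplier |
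|---|---|---|---|---|---|
| $V_1$ | $(0,\eta)$ | $x$ | $-\gamma'/\eta$ | $\tilde x$ | $\gamma'/\eta^2$ |
| $V_2$ | $\frac{\eta^2}{1+\eta}(1,1)$ | $\tilde x$ | $\gamma/\eta$ | $\tilde y$ | $\gamma'/\eta$ |
| $V_3$ | $(\eta,0)$ | $\tilde y$ | $\gamma/\eta^2$ | $y$ | $-\gamma/\eta$ |

At each point, the two listed functions vanish and the other two of that level are positive. At any other level, one of $a_i,b_i$ vanishes, and the other stays bounded away from zero as $\eta\to0$. Hence $\tilde a_i,\tilde b_i>0$ there for small $\eta$. The three points are therefore simple vertices.

The coefficients of $\Gamma$ at these vertices differ from those at the corner by $O(\eta)$. The multipliers in Table 1 follow from
$$\nabla\tilde x=\eta\nabla x+\eta^2\nabla y,\qquad\nabla\tilde y=\eta^2\nabla x+\eta\nabla y.$$
The multipliers of the $r_i$ remain bounded. In each row, the first listed multiplier tends to $-\infty$ and the second to $+\infty$.

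Finally, $V_3$ and the first vertex at the next corner share the $s$ functions $y,r_1,\dots,r_{s-1}$, which vanish on the segment between the corners. The step between these vertices releases $\tilde y$ and activates a truncating function of a different level.

There are finitely many corners. For sufficiently small $\eta$, the $3N$ vertices therefore satisfy (C1) and (C2) with $\ell=0$. The last assertion follows from Table 1 and the fact that consecutive levels differ. ∎

The next lemma slows a cycle down, so that each unused route is dropped before it is needed again.

**Lemma 4.3.** *Consider a pivot cycle of length $N$ with $\nu$ functions, delay 0 and angle at most $\vartheta$. Suppose that no function changes status in two consecutive steps. For every integer $J\ge1$, there is a pivot cycle of length $(2J+1)N$ with $(2J+1)\nu$ functions, delay $2J$ and angle at most $\vartheta$.*

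*Proof.* Choose $\delta>0$ such that every positive $\sigma_i(v_j)$ is at least $3\delta$. For $1\le i\le\nu$ and $1\le t\le J$, add a variable $\tau_{it}$ and the two bounds
$$\eta_{it}(\tau_{it}-\delta)\ge0,\qquad\eta_{it}(2\delta-\tau_{it})\ge0,$$
where $\eta_{it}>0$. Add to the field the gradient of the convex quadratic
$$\frac\beta2\sum_{i,t}\big(\tau_{it}-\sigma_i(z)\big)^2,\qquad\beta>0.$$
This does not increase the angle.

Every point $(v_j,\tau)$ with all $\tau_{it}\in\{\delta,2\delta\}$ is a simple vertex. The multipliers of the original functions there are $\mu_i(v_j)+O(\beta)$. Fix $\beta$ so small that their strict inequalities persist.

The multiplier of the active bound on $\tau_{it}$ is
$$\frac{\beta(\delta-\sigma_i(v_j))}{\eta_{it}}\ \text{ at }\tau_{it}=\delta,\qquad\frac{\beta(\sigma_i(v_j)-2\delta)}{\eta_{it}}\ \text{ at }\tau_{it}=2\delta.$$
Call $\tau_{it}$ *settled* if this multiplier is positive. Thus the settled value is $\delta$ when $\sigma_i$ is active and $2\delta$ otherwise. The numerators take finitely many nonzero values. We may therefore choose the $\eta_{it}$ so that, at each vertex, these multipliers have distinct absolute values, all exceeding those of the original multipliers.

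Start above $v_j$ with all variables settled. The least multiplier belongs to $\sigma_{i_j}$, and we move to the point above $v_{j+1}$ with the same $\tau$. Two original functions change status, so exactly $2J$ variables become unsettled. Move them to their opposite bounds one at a time, always taking the least multiplier. Each move settles one variable and leaves the status of the others unchanged. Repeating this for all $j$ gives a cycle of length $(2J+1)N$ that satisfies (C1).

An original function activated at $v_{j+1}$ has a positive multiplier at all $2J+1$ vertices of the cycle above $v_{j+1}$. A bound activated above $v_{j+1}$ keeps a positive multiplier at all the vertices above $v_{j+2}$ as well, because its function $\sigma_i$ does not change status twice in succession. This proves (C2) with delay $2J$. ∎

Let $\theta_{n,\ell}$ be the supremum of the angles $\theta<\pi/2$ with the following property. On every problem with at most $n$ routes and $\theta(G)\le\theta$, and for all $k$ and $\varepsilon$, every run with delay $\ell$ stops once $\lambda$ is sufficiently large.

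**Theorem 4.4.** *Let $\ell\ge0$ and $\bar\ell=2\lceil\ell/2\rceil+1$. Let $s\ge2$, $k>0$ and $\pi2^{-s}<\theta<\pi/2$. There is a parallel network with $4\bar\ell s+2$ routes, positive $G$ and $g$, and $\theta(G)<\theta$, on which the scheme with delay $\ell$ cycles with period $3\bar\ell\,2^s$. Consequently,*
$$\pi\,2^{-n}\le\theta_{n,\ell}\le\pi\,2^{-\lfloor(n-2)/(4\bar\ell)\rfloor}\qquad(n\ge8\bar\ell+2).$$
*In particular, for the scheme of [5],*
$$\pi\,2^{-n}\le\theta_{n,0}\le\pi\,2^{-\lfloor(n-2)/4\rfloor}\qquad(n\ge10).$$

*Proof.* Choose $\vartheta$ strictly between $\pi2^{-s}$ and $\theta$, and take the cycle of Lemma 4.2. If $\ell>0$, apply Lemma 4.3 with $J=\lceil\ell/2\rceil$; a cycle with delay $2J$ also has delay $\ell$. Theorem 3.3 gives the network.

For the upper bound, take $s=\lfloor(n-2)/(4\bar\ell)\rfloor$ and let $\theta$ decrease to $\pi2^{-s}$. The lower bound is Theorem 2.3. ∎

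**Remark 2.** With $s=20$ and $\ell=0$, we obtain a cycle on 82 routes with $\theta(G)<3\times10^{-6}$. By Theorem 2.4, any cycling parallel network has
$$\kappa>\frac1{4n\tan^2\theta(G)}.$$
Exponentially large condition numbers are therefore unavoidable in parallel examples with exponentially small angle.

## 5. Conclusions

We have studied the outer iteration of the power penalty column generation scheme for affine, strongly monotone link costs and large penalty parameters. For the original dropping rule, the threshold asymmetry for a cycle of period $N\ge3$ is exactly $\pi/N$. For every fixed delay, the threshold for guaranteed termination on $n$ routes is $2^{-\Theta(n)}$. Thus weak asymmetry, an accurate inner solver and a fixed delay do not together replace a safeguard such as that of [17].

These results are consistent with the penalty estimates and the experiment in [5]. Our examples have dense cost matrices, and their tolerances $\varepsilon_0$ depend on the instance and may be very small. We have not determined the exact constant in the exponent of $\theta_{n,0}$, nor the threshold when only opposite links interact.
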